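\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sy}{\mathcal{S}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Nu}{\mathcal{N}}
\newcommand{\m}{\mathfrak{m}}
\newcommand{\QM}{\mathrm{QM}}
\newcommand{\CP}{\mathrm{CP}}
\newcommand{\Pos}{\mathrm{Pos}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{exm}[thm]{Example}
\numberwithin{equation}{section}

\begin{document}

\title[Generic finite convergence and complete positivity]
{Generic finite convergence of the matrix Moment-SOS hierarchy and complete positivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{90C22, 90C23, 90C34, 14P10}
\keywords{polynomial matrix optimization, robust semidefinite programming,
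Moment-SOS hierarchy, finite convergence, completely positive map}

\begin{abstract}
We determine when the matrix Moment-SOS hierarchy has generic finite convergence for robust semidefinite programs, which include polynomial matrix optimization and smallest eigenvalue minimization. The role of the Lagrange multiplier is played by a completely positive map. We first prove a matrix version of the boundary Hessian criterion. We then show that for every Archimedean constraint, after a generic perturbation of the other data, an exact certificate exists if and only if such multipliers exist. No constraint qualification, strict complementarity or second order condition is assumed. Under Robinson's condition, this gives a complete classification. In contrast with the scalar case, finite convergence can fail on an open set of data for a nondegenerate matrix inequality. This happens at corners of corank at least three, and it also happens on every nonsimple polytope. Testing the uncertain inequality on the unit sphere restores generic finite convergence.
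\end{abstract}

\maketitle

\section{Introduction}

Let $G(x)$ be an $m\times m$ symmetric polynomial matrix in $x=(x_1,\dots,x_n)$ such that $K:=\{x\in\R^n: G(x)\succeq0\}$ is nonempty. We study the robust semidefinite program
\begin{equation}\label{rsdp}
\left\{\begin{array}{rl}
\max\limits_{y\in\R^N} & b^Ty\\
\mathit{s.t.} & F(x,y):=F_0(x)-\sum_{i=1}^N y_iF_i(x)\succeq 0\quad\forall\, x\in K,
\end{array}\right.
\end{equation}
where the $F_i$ are $\ell\times\ell$ symmetric polynomial matrices. Its optimal value is denoted by $\theta$. For $N=1$, $b=1$ and $F_1=I$, the value $\theta$ is the minimum over $K$ of the smallest eigenvalue of $F_0$. If also $\ell=1$ and $F_0=f$, we get the polynomial matrix optimization (PMO)
\begin{equation}\label{pmo}
\min\ f(x)\quad \mathit{s.t.}\quad G(x)\succeq0 .
\end{equation}

The matrix Moment-SOS hierarchy of Scherer and Hol \cite{SH} and Henrion and Lasserre \cite{HL} replaces the constraint in \eqref{rsdp} by membership in the quadratic module
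\[
\Q^\ell:=\Big\{\sum_j Q_j^TQ_j+\sum_jP_j^TGP_j \ :\ Q_j\in\R[x]^{1\times\ell},\ P_j\in\R[x]^{m\times \ell}\Big\}.
\]
We write $\QM[G]:=\Q^1$ and call it Archimedean when it contains $R-\|x\|^2$ for some $R$. Put $d_G:=\max\{1,\lceil\deg G/2\rceil\}$. The truncation $\Q^\ell_{2k}$ is obtained by requiring $\deg Q_j\le k$ and $\deg P_j\le k-d_G$. The SOS relaxation of order $k$ is
\begin{equation}\label{sos}
\theta_k:=\sup\{\,b^Ty\ :\ F(\cdot,y)\in\Q^\ell_{2k}\}.
\end{equation}
If $\QM[G]$ is Archimedean and \eqref{rsdp} is strictly feasible, then $\theta_k\to\theta$ \cite{SH}. We speak of {\it finite convergence} when $\theta_k=\theta$ for some $k$.

For scalar constraints and a scalar objective, this is Lasserre's hierarchy \cite{Las}. Using results of Scheiderer \cite{Sch} and Marshall \cite{Mar06}, Nie \cite{Nie14} proved that the classical optimality conditions imply finite convergence, which is therefore generic. These conditions are also generic under linear perturbations of the objective when the constraints are regular \cite{LP}. They have been applied to generalized moment problems \cite{HNY}, and they give explicit bounds on the order \cite{Quant}. Huang and Nie \cite{HN} proved finite convergence for \eqref{pmo} when the nondegeneracy condition (NDC), strict complementarity and second order sufficiency hold at all minimizers. They pointed out that no matrix version of Marshall's boundary Hessian condition was available.

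For $\ell>1$, flat extensions can detect finite convergence after the fact \cite{GW}, and exact certificates exist on compact smooth surfaces \cite{DKMV}. On the other hand, a linear matrix that is positive semidefinite on a spectrahedron may lie outside $\Q^\ell$ \cite{Zal}.

These works leave two questions open. First, in applications $G$ is fixed and structured, and then the NDC often fails. For which $G$ does a generic objective still give finite convergence? Second, does Nie's genericity theorem hold for \eqref{rsdp}, the problem for which the hierarchy of \cite{SH} was designed? Here the optimal matrix can have a multiple zero eigenvalue on an open set of data, so the scalar theory does not apply. Both answers depend on the following notion.

\subsection{Completely positive multipliers}\label{sec:cp}

Let $F(x)$ be a symmetric polynomial matrix with $F\succeq0$ on $K$. We call $u\in K$ a {\it contact point} of $F$ if $F(u)$ is singular. Let the columns of $V\in\R^{\ell\times s}$ and $E\in\R^{m\times r}$ be orthonormal bases of $\ker F(u)$ and $\ker G(u)$. Denote by $F^{(i)}(h)$ and $G^{(i)}(h)$ the parts of $F(u+h)$ and $G(u+h)$ of degree $i$ in $h$. With $\dagger$ for the Moore--Penrose inverse, define
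\begin{align*}
A_1&:=V^TF^{(1)}V, & A_2&:=V^T\big(F^{(2)}-F^{(1)}F(u)^\dagger F^{(1)}\big)V,\\
T_1&:=E^TG^{(1)}E, & T_2&:=E^T\big(G^{(2)}-G^{(1)}G(u)^\dagger G^{(1)}\big)E,
\end{align*}
and $\Nu(u):=\{h\in\R^n:T_1(h)=0\}$. A symmetric matrix $J=(J_{ab})_{a,b=1}^r$ with $s\times s$ blocks defines a linear map between spaces of symmetric matrices,
\[
\Phi_J:\Sy^r\to\Sy^s,\qquad \Phi_J(X):=\sum_{a,b}X_{ab}J_{ab}.
\]
The maps $\Phi_J$ with $J\succeq0$ are called {\it completely positive} (CP). Splitting $J$ into terms of rank one shows that they are exactly the maps $X\mapsto\sum_jW_j^TXW_j$. A {\it CP multiplier} of $F$ at $u$ is a solution $J$ of
\begin{equation}\label{fooc}
A_1=\Phi_J\circ T_1,\qquad J\succeq0. \tag{FOOC}
\end{equation}
It satisfies the {\it strict complementarity condition} (SCC) if $J\succ0$. It satisfies the {\it second order sufficient condition} if there are $\delta>0$ and a matrix $Q(h)$ of linear forms with
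\begin{equation}\label{sosc}
A_2(h)-\Phi_J(T_2(h))=\delta\|h\|^2I_s+Q(h)^TQ(h)\quad\forall\,h\in\Nu(u). \tag{SOSC}
\end{equation}
When $r=0$, we read $\Phi_J=0$ and $\Nu(u)=\R^n$, and the SCC is void. For $F=f-f_{\min}$, these are the usual conditions of nonlinear semidefinite optimization, as in \cite{HN}, with the Lagrange multiplier $EJE^T$. In particular, \eqref{fooc} is then the KKT condition.

{\it Robinson's constraint qualification} (RCQ) holds at $u\in K$ if $T_1(h)\succ0$ for some $h$. It is weaker than the NDC, which asks that $T_1:\R^n\to\Sy^r$ be onto. Consider the following cones of linear maps $A:\R^n\to\Sy^s$:
\[
\CP_s(u):=\{\Phi_J\circ T_1:J\succeq0\}\ \subseteq\
\Pos_s(u):=\{A:\ T_1(h)\succeq0\Rightarrow A(h)\succeq0\}.
\]
Let $\omega(u)$ be the least $s$ for which they differ. We call $u$ a {\it vertex} if $\Nu(u)=\{0\}$, and we put
\[
\omega(G):=\min\{\omega(u): u\in K\text{ is a vertex}\}.
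\]
A minimum over the empty set is $\infty$.

\subsection{Contributions}

Our first result is a boundary Hessian criterion in which both $F$ and $G$ are matrices. Up to strictness, its conditions are also necessary.

\begin{thm}\label{thm1}
Suppose $\QM[G]$ is Archimedean and $F\succeq0$ on $K$.
\begin{itemize}
\item[(i)] If every contact point has a CP multiplier satisfying the SCC and SOSC, then $F\in\Q^\ell$.
\item[(ii)] If $F\in\Q^\ell$, then every contact point has a CP multiplier for which the identity \eqref{sosc} holds with $\delta=0$.
\end{itemize}
\end{thm}

For $\ell=1$, item (i) contains \cite[Theorem~1.1]{HN} and shows that the NDC is needed there only to produce a multiplier.

Our second result says that, generically, the first order condition alone decides finite convergence. A statement holds for {\it generic} data if it holds outside a semialgebraic set of lower dimension. The moment relaxation \eqref{mom} and flat truncation are recalled in Section~\ref{sec:mom}.

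\begin{thm}\label{thm2}
Suppose $\QM[G]$ is Archimedean. Fix arbitrary $F_0,\dots,F_N$ and $d\ge 2N-1$, and replace $F_0$ by $F_0+pI_\ell$ with $p\in\R[x]_d$. For generic $(b,p)$ with $\theta$ finite, \eqref{rsdp} has a unique maximizer $y^*$, the matrix $F(\cdot,y^*)$ has at most $N$ contact points, and the statements
\begin{itemize}
\item[(a)] $F(\cdot,y^*)$ has a CP multiplier at every contact point;
\item[(b)] $F(\cdot,y^*)\in\Q^\ell$;
\item[(c)] for all large $k$, we have $\theta_k=\theta$ and every minimizer of \eqref{mom} has a flat truncation;
\item[(d)] the hierarchy has finite convergence
\end{itemize}
satisfy {\rm (a)}$\Leftrightarrow${\rm (b)}$\Rightarrow${\rm (c)}$\Rightarrow${\rm (d)}. If $K$ has nonempty interior, all four are equivalent.
\end{thm}

The constraint $G$ is not perturbed, and it may be arbitrarily singular. For \eqref{pmo} we can take $d=1$, and neither $b>0$ nor $p(0)$ matters. This answers the first question: {\it for every Archimedean $\QM[G]$, every $f$ and generic $c\in\R^n$, the polynomial $f+c^Tx$ minus its minimum lies in $\QM[G]$ if and only if its minimizer is a KKT point.} In particular, the RCQ suffices.

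Our third result answers the second question. Let $\sigma(s):=s(s+1)/2$.

\begin{thm}\label{thm3}
Suppose $\QM[G]$ is Archimedean, the RCQ holds on $K$, and $d\ge2N-1$. Consider \eqref{rsdp} with matrices $F_i$ of degree at most $d$.
\begin{itemize}
\item[(i)] Let $\ell<\omega(G)$ or $N<\sigma(\omega(G))$. Then for all $F_1,\dots,F_N$ and generic $(b,F_0)$ with $\theta$ finite, the statements {\rm (a)--(d)} hold.
\item[(ii)] Let $\ell\ge\omega(G)$ and $N\ge\sigma(\omega(G))$. Then there is a nonempty open set of data $(b,F_0,\dots,F_N)$ for which \eqref{rsdp} is strictly feasible and solvable, but $\theta_k<\theta$ for all $k$.
\end{itemize}
\end{thm}

We compute $\omega$ in Proposition~\ref{omega}. Theorem~\ref{thm3} then reads as follows.
\begin{itemize}
\item Let the NDC hold on $K$. Generic finite convergence fails if and only if $\ell\ge3$, $N\ge6$, and $G$ has corank $r\ge3$ with $\sigma(r)=n$ at some point of $K$. So it always holds unless $n\in\{6,10,15,\dots\}$.
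\item Let $K$ be an $n$-dimensional polytope given by its facet inequalities. Generic finite convergence fails if and only if $\ell\ge2$, $N\ge3$, and $K$ is not simple.
\item Let $K$ be given by scalar inequalities whose active gradients are linearly independent. Then generic finite convergence holds for all $\ell$ and $N$.
\end{itemize}

Our last result removes the obstruction, at the cost of $\ell$ new variables $\xi$. Let $\widehat\Q\subseteq\R[x,\xi]$ be the sum of the scalar quadratic module generated by $G$ and the ideal generated by $\|\xi\|^2-1$.

\begin{thm}\label{thm4}
In the setting of Theorem~\ref{thm2}, suppose the RCQ holds on $K$. Then for generic $(b,p)$ with $\theta$ finite, we have $\xi^TF(x,y^*)\xi\in\widehat\Q$. Hence the hierarchy based on $\widehat\Q$ has generic finite convergence for all $\ell$ and $N$.
\end{thm}

Section~\ref{sec:pre} collects the known results that we use. Section~\ref{sec:mom} treats the moment relaxation, the number $\omega$ and some examples. The main theorems are proved in Section~\ref{sec:proofs}, and Section~\ref{sec:con} concludes.

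\section{Preliminaries}\label{sec:pre}

\subsection{Notation}
The space of real symmetric $s\times s$ matrices is $\Sy^s$. We write $\R[x]_d$ and $\Sy^\ell\R[x]_d$ for the polynomials and the symmetric polynomial matrices of degree at most $d$. The vanishing ideal of a set $Z$ is $I(Z)$, and $\m_u:=I(\{u\})$. Congruences between matrices are entrywise. The notation $F\in\Q^\ell+\m_u^3$ means that $F$ is congruent modulo $\m_u^3$ to an element of $\Q^\ell$.

\subsection{Some basics in real algebraic geometry}

\begin{thm}[\cite{SH}]\label{sh}
If $\QM[G]$ is Archimedean, then every $\ell\times\ell$ symmetric polynomial matrix that is positive definite on $K$ lies in $\Q^\ell$.
\end{thm}

We use the following facts on semialgebraic sets; see \cite{BCR}. Sets defined by first order formulas are semialgebraic. A semialgebraic set has a finite partition into Nash manifolds, called strata, that is compatible with finitely many given semialgebraic subsets and on which a given semialgebraic map is Nash of constant rank. A semialgebraic subset of $\R^e$ without interior has dimension less than $e$. Taking images does not raise dimension, and the dimension of a set is at most that of its image plus the largest dimension of a fiber. Finally, by Sard's theorem, a Nash map sends the points where its rank is less than $e$ to a set of dimension less than $e$.

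\subsection{Some basics in convex geometry}

The first fact is the multiplier rule for linear semi-infinite programs; see \cite[Section~5.4]{BS}.

\begin{lem}\label{sip}
Let $a_\iota$ be affine functions on $\R^D$ that depend continuously on $\iota$ in a compact set and are all positive at some common point. Let $z$ lie in $\mathcal C:=\{a_\iota\ge0\ \forall\iota\}$. A linear functional attains its minimum over $\mathcal C$ at $z$ if and only if it is a finite nonnegative combination of the linear parts of those $a_\iota$ that vanish at $z$.
\end{lem}

\begin{thm}[\cite{Cal,Choi}]\label{choi}
Every nonnegative biquadratic form on $\R^r\times\R^s$ is a sum of squares of bilinear forms if and only if $\min\{r,s\}\le2$.
\end{thm}

A closed convex cone is proper if it is pointed and has nonempty interior. The minimal tensor product of proper cones $C_1,C_2$ is generated by the elements $c_1\otimes c_2$ with $c_i\in C_i$. The maximal one is the dual of the minimal tensor product of the dual cones.

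\begin{thm}[\cite{ALPP}]\label{alpp}
The minimal and maximal tensor products of two proper cones coincide if and only if one of the cones is simplicial.
\end{thm}

\section{The matrix Moment-SOS hierarchy}\label{sec:mom}

From now on $\QM[G]$ is Archimedean, so $K$ is compact. The dual of \eqref{sos} is the moment relaxation
\begin{equation}\label{mom}
\left\{\begin{array}{rl}
\min & L(F_0)\\
\mathit{s.t.} & L(F_i)=b_i\ (i=1,\dots,N),\quad L\ge0\text{ on }\Q^\ell_{2k},
\end{array}\right.
\end{equation}
where $L$ is a linear functional on $\Sy^\ell\R[x]_{2k}$. For $t\le k$, the moment matrix $M_t[L]$ represents the positive semidefinite form
\[
\langle v,w\rangle_L:=\tfrac12L(vw^T+wv^T)\qquad (v,w\in\R[x]_t^\ell).
\]
We say that $L$ has a {\it flat truncation} if $\rank M_t[L]=\rank M_{t-d_G}[L]$ for some $t\in[d_G,k]$ with $2t\ge\max_i\deg F_i$; see \cite{GW,Nie13}. The next lemma adapts standard scalar arguments \cite{Mar08,Nie13}.

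\begin{lem}\label{basic}
{\rm (i)} Suppose $K$ has nonempty interior and the set of maximizers of \eqref{rsdp} is nonempty and bounded. If $\theta_k=\theta$, then $F(\cdot,y)\in\Q^\ell_{2k}$ for some maximizer $y$.

{\rm (ii)} Let $Z\neq\emptyset$ be finite, let $q_1,\dots,q_e$ be a Gr\"obner basis of $I(Z)$ for a degree order, and let $\rho:=\sum_iq_i^2$. Suppose $F-\delta\rho I\in\Q^\ell$ with $\delta>0$. For large $k$, every $L$ that is nonnegative on $\Q^\ell_{2k}$ and satisfies $L(F)=0$ has a flat truncation.
\end{lem}

\begin{proof}
(i) By convexity, maximizing sequences are bounded, so it suffices to show that $\Q^\ell_{2k}$ is closed. This cone is generated by the matrices $Q^TQ+P^TGP$, where $P$ may be restricted to a complement of the subspace $\{P:GP=0\}$ and $(Q,P)$ to a unit sphere. The generators then form a compact set on which the functional $\int_K\tr(\cdot)\,dx$ is positive. Hence the cone is closed.

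(ii) For large $k$ we have $0\le L(F-\delta\rho I)=-\delta L(\rho I)$. So the vectors $q_ie_a$, with $e_a$ the unit vectors, lie in $\ker M_k[L]$. If $2t\le k$ and the degrees of $gq_i$ and $w$ are at most $t$, then
$\langle gq_ie_a,w\rangle_L=\langle q_ie_a,gw\rangle_L=0$.
Thus $\ker M_t[L]$ contains every vector of degree at most $t$ that vanishes on $Z$. Polynomials of degree $|Z|-1$ interpolate on $Z$, so $\rank M_t[L]$ is constant for $|Z|-1\le t\le k/2$.
\end{proof}

\subsection{From scalar multipliers to CP multipliers}

A constraint qualification always gives a multiplier when $\ell=1$. For matrices it only gives a positive map. The gap between positive and CP maps is familiar from the inclusion problem for spectrahedra \cite{FNT,HKM} and from certificates with restricted multipliers \cite{Wang}. By Theorem~\ref{thm1}(ii), raising the degree cannot close this gap at a contact point.

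\begin{prop}\label{omega}
Suppose the RCQ holds at $u\in K$.
\begin{itemize}
\item[(i)] The set $K$ has nonempty interior. If $F\succeq0$ on $K$ has the contact point $u$, then $A_1\in\Pos_s(u)$.
\item[(ii)] Each cone $\CP_s(u)$ is closed, and $\omega(u)\ge2$.
\item[(iii)] Let $G$ be block diagonal, with blocks of coranks $r_1,\dots,r_e$ at $u$, and let $T_1$ map onto $\Sy^{r_1}\times\dots\times\Sy^{r_e}$. Then $\omega(u)=3$ if some $r_i\ge3$, and $\omega(u)=\infty$ otherwise.
\item[(iv)] Let $G$ be diagonal. Then $\omega(u)=\infty$ if the active gradients generate a simplicial cone, and $\omega(u)=2$ otherwise.
\end{itemize}
\end{prop}

\begin{proof}
(i) If $T_1(h)\succ0$, then $G(u+\tau h)\succ0$ for small $\tau>0$. Hence $V^TF(u+\tau h)V\succeq0$, which gives $A_1(h)\succeq0$. By the RCQ, these $h$ are dense in $\{h:T_1(h)\succeq0\}$.

(ii) If $T_1(h)\succeq I$ and $J\succeq0$, then $\tr\Phi_J(T_1(h))\ge\tr J$. This proves closedness. The equality $\CP_1(u)=\Pos_1(u)$ is semidefinite duality under Slater's condition.

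(iii) A map $A\in\Pos_s(u)$ vanishes on $\Nu(u)$. So it has a unique expression $\sum_i\Psi_i\circ T_1^i$, where $T_1^i$ is the $i$th block of $T_1$ and $\Psi_i:\Sy^{r_i}\to\Sy^s$ is linear. Such a sum lies in $\Pos_s(u)$ exactly when all the biquadratic forms $\eta^T\Psi_i(vv^T)\eta$ are nonnegative. It lies in $\CP_s(u)$ exactly when they are sums of squares $(v^TW\eta)^2$. Now apply Theorem~\ref{choi}.

(iv) The cone $C$ generated by the active gradients is proper in its span, by the RCQ. The cones $\CP_s(u)$ and $\Pos_s(u)$ are the minimal and maximal tensor products of $C$ and $\Sy^s_+$. Since $\Sy^2_+$ is not simplicial, Theorem~\ref{alpp} applies.
\end{proof}

In particular, if the RCQ holds and $\ell<\omega(u)$ at all $u\in K$, then statement (a) of Theorem~\ref{thm2} is automatic. In that case a generic scalar perturbation gives finite convergence, whatever the structure of the $F_i$.

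\subsection{Some examples}

\begin{exm}
Let $K$ be the square pyramid given by $x_3\pm x_1\ge0$, $x_3\pm x_2\ge0$, $1-x_3\ge0$ and the redundant inequality $4-\|x\|^2\ge0$. The smallest eigenvalue of
\[
F_0(x)=\begin{bmatrix}\frac32x_3+x_1&x_2\\x_2&\frac32x_3-x_1\end{bmatrix}
\]
is at least $(\frac32-\sqrt2)x_3$ on $K$, so its minimum is $0$. A CP multiplier at the origin amounts to matrices $J_i\succeq0$ with
\[
F_0=(x_3+x_1)J_1+(x_3-x_1)J_2+(x_3+x_2)J_3+(x_3-x_2)J_4 .
\]
Both $J_1-J_2$ and $J_3-J_4$ have the eigenvalues $\pm1$, so $\sum_i\tr J_i\ge4$. But the coefficient of $x_3$ gives $\sum_i\tr J_i=3$. By Theorem~\ref{thm1}(ii) and Lemma~\ref{basic}(i), we get $\theta_k<0$ for all $k$. The same argument applies to $F_0+(c^Tx)I$ for all small $c$.
\end{exm}

\begin{exm}
Balls, boxes and simplices have $\omega(G)=\infty$. The $\ell_1$-ball in $\R^n$ with $n\ge3$ has $\omega(G)=2$. For the matrix interval $G(X)=\diag(X,I-X)$ with $X\in\Sy^r$, the vertices are $0$ and $I$. By Proposition~\ref{omega}(iii), we have $\omega(G)=\infty$ for $r\le2$ and $\omega(G)=3$ for $r\ge3$. So one symmetric $3\times3$ uncertainty block is enough to destroy generic finite convergence.
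\end{exm}

\section{Proofs of the main theorems}\label{sec:proofs}

\subsection{Overview of the proofs}

We first turn the optimality conditions into a certificate modulo third order terms. This extends the Schur complement and square root arguments of \cite{HN,Mar06}. We then glue these certificates with Theorem~\ref{sh}. The gluing is a matrix variant of the scalar arguments in \cite{BSS} and \cite[Chapter~9]{Mar08}, and it needs no finite scalar description of $K$. This proves Theorem~\ref{thm1}.

For the other theorems, we show that generically the existence of a multiplier forces the SCC and SOSC. We do this first for fixed $y$, and then transfer it to the maximizer $y^*$ by counting dimensions of normal cones. Counts of this kind appear in \cite{BDL,DIL}.

\subsection{Local SOS representations}

In this subsection $u=0$ is a contact point of $F$ and $\m=\m_0$. We use the following consequence of the binomial series for the square root:
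\begin{equation}\label{root}
\begin{gathered}
\text{if $D=D^T$ is congruent modulo $\m$ to a constant positive definite}\\
\text{matrix, then $D\equiv Q^TQ \bmod \m^3$ for some polynomial matrix $Q$.}
\end{gathered}
\end{equation}

\begin{lem}\label{schur}
There is a polynomial matrix $Y$ such that $Y(0)=[V'\ V]$ is orthogonal and
\[
Y^TFY\equiv\diag(D,\,A_1+A_2)\bmod\m^3,\qquad D(0)\succ0 .
\]
The same holds for $G$, with $E$ and $T_1+T_2$. In particular, $T_1+T_2\in\Q^r+\m^3$.
\end{lem}

\begin{proof}
Let $V'$ be an orthonormal basis of the range of $F(0)$, and put $D:=V'^TFV'$ and $\tilde V:=V-F(0)^\dagger F^{(1)}V$. Expanding gives $\tilde V^TF\tilde V\equiv A_1+A_2\bmod\m^3$, and the entries of $B:=V'^TF\tilde V$ lie in $\m^2$. Take $Y:=[\,V'\ \ \tilde V-V'D(0)^{-1}B\,]$.
\end{proof}

Note that $Y$ has a polynomial inverse modulo $\m^3$.

\begin{lem}\label{absorb}
Let $J\in\Sy^{re}$ be positive definite. Let $R$ be a symmetric $e\times e$ matrix of quadratic forms that vanish on $\Nu(0)$. Then $\Phi_J(T_1+T_2)+R\in\Q^e+\m^3$.
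\end{lem}

\begin{proof}
The entries of $T_1$ generate the vanishing ideal of $\Nu(0)$. So $R=\sum_{a,b}(T_1)_{ab}H_{ab}$, where $H_{ab}=H_{ba}$ are symmetric matrices of linear forms. With $H:=(H_{ab})$, we get
\[
\Phi_J(T_1+T_2)+R\equiv\Phi_{J+H}(T_1+T_2)\bmod\m^3 .
\]
Apply \eqref{root} to $J+H$. The right side becomes congruent to $\sum_jW_j^T(T_1+T_2)W_j$ with polynomial matrices $W_j$. Lemma~\ref{schur} finishes the proof.
\end{proof}

\begin{prop}\label{local}
If a CP multiplier at $0$ satisfies the SCC and \eqref{sosc}, then $F-\delta\|x\|^2I\in\Q^\ell+\m^3$.
\end{prop}

\begin{proof}
By \eqref{fooc} and \eqref{sosc},
\[
\tilde A:=A_1+A_2-\delta\|x\|^2I=Q^TQ+\Phi_J(T_1+T_2)+R
\]
with $R$ as in Lemma~\ref{absorb}. So $\tilde A\in\Q^s+\m^3$. Lemma~\ref{schur} uses only $F(0)\succeq0$, so it applies to $F-\delta\|x\|^2I$ and gives
\begin{equation}\label{split}
Y^T(F-\delta\|x\|^2I)Y\equiv\diag(D,\tilde A)\bmod\m^3 .
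\end{equation}
By \eqref{root}, the right side lies in $\Q^\ell+\m^3$. Now invert $Y$ modulo $\m^3$.
\end{proof}

\subsection{Proof of Theorem \ref{thm1}}

We begin with the local-global step.

\begin{prop}\label{glue}
Let $Z\subseteq K$ be finite and nonempty, let $q=(q_1,\dots,q_e)^T$ generate $I(Z)$, and let $\rho:=q^Tq$. Suppose $F\succ0$ on $K\setminus Z$, and for each $u\in Z$ there is $\delta_u>0$ with $F-\delta_u\|x-u\|^2I\in\Q^\ell+\m_u^3$. Then $F-\delta\rho I\in\Q^\ell$ for some $\delta>0$.
\end{prop}

\begin{proof}
Modulo $\m_u^3$, the polynomial $\rho$ is a quadratic form in $x-u$. So for small $\varepsilon>0$ there are $P_u\in\Q^\ell$ with $F-2\varepsilon\rho I\equiv P_u\bmod\m_u^3$ for all $u\in Z$. Choose $g_u\in\R[x]$ congruent to $1$ modulo $\m_u^3$ and to $0$ modulo $\m_w^3$ for the other $w\in Z$. Put $P:=\sum_ug_u^2P_u\in\Q^\ell$. The entries of $F-2\varepsilon\rho I-P$ lie in $\bigcap_u\m_u^3=I(Z)^3$. With $B:=q\otimes I_\ell$, we therefore have
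\[
F=P+B^THB,\qquad H=H^T,\qquad H=2\varepsilon I\ \text{ on } Z .
\]
On an open neighborhood $U$ of $Z$ in $K$ we have $H\succeq\varepsilon I$, and hence $F\succeq\varepsilon\rho I$. Choose $\delta\in(0,\varepsilon)$ such that $F':=F-\delta\rho I$ is positive definite on the compact set $K\setminus U$. Put $H':=H-\delta I$, so that $F'=P+B^TH'B$.

Fix $R>\max_K\rho$ and define
\[
\chi_k:=(1-\rho/R)^{2k},\qquad \gamma_k:=\frac1R\sum_{j=0}^{2k-1}(1-\rho/R)^j .
\]
Then $1=\chi_k+\rho\gamma_k$, and on $K$ we have $\chi_k>0$ and $\gamma_k\ge1/R$. Since $\rho F'=B^T(I_e\otimes F')B$,
\[
F'=\chi_kP+B^T\big(\chi_kH'+\gamma_k\,I_e\otimes F'\big)B .
\]
The matrix in parentheses is positive definite on $U$, where $H'\succ0$ and $F'\succeq0$. For large $k$ it is also positive definite on $K\setminus U$, where $\chi_k\to0$ uniformly. By Theorem~\ref{sh}, it lies in $\Q^{e\ell}$. As $\chi_k$ is a square, $F'\in\Q^\ell$.
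\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
(i) If there is no contact point, use Theorem~\ref{sh}. Otherwise, Proposition~\ref{local} gives $F\succeq\frac\delta2\|x-u\|^2I$ on $K$ near each contact point $u$. So the compact set $Z$ of contact points is finite, and Proposition~\ref{glue} applies.

(ii) Let $F=\sum_jQ_j^TQ_j+\sum_jP_j^TGP_j$ and let $u=0$ be a contact point. Since $V^TF(0)V=0$, we have $Q_j(0)V=0$ and $G(0)P_j(0)V=0$. Let $\bar V$ consist of the last $s$ columns of $Y$ in Lemma~\ref{schur}, and let $Y_G$, $D_G$ be the matrices of that lemma for $G$. Modulo $\m^3$ we can write $P_j\bar V\equiv Y_G\left[\begin{smallmatrix}Z_j\\W_j\end{smallmatrix}\right]$ with $Z_j(0)=0$. Then
\[
A_1+A_2\equiv\sum_j(Q_j\bar V)^T(Q_j\bar V)+\sum_jZ_j^TD_GZ_j+\sum_jW_j^T(T_1+T_2)W_j .
\]
The terms of degree one give \eqref{fooc} with $\Phi_J(X)=\sum_jW_j(0)^TXW_j(0)$. The terms of degree two, restricted to $\Nu(0)$, give \eqref{sosc} with $\delta=0$.
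\end{proof}

\subsection{Generic contact points}

Call a contact point $u$ {\it good} if the following holds for both $\mathcal D=\CP_s(u)$ and $\mathcal D=\Pos_s(u)$. Whenever $A_1\in\mathcal D$, we have:
\begin{itemize}
\item[(G1)] $A_1-\varepsilon\tr(T_1)I\in\mathcal D$ for some $\varepsilon>0$;
\item[(G2)] there is a positive definite quadratic form $\psi$ on $\Nu(u)$ such that for each $h\in\Nu(u)$ some $w\in\R^n$ satisfies
\begin{equation}\label{second}
T_1(w)+T_2(h)=0,\qquad A_1(w)+A_2(h)=\psi(h)I .
\end{equation}
\end{itemize}
This is a semialgebraic condition on $u$ and the coefficients of $F$.

\begin{lem}\label{good}
If a good contact point has a CP multiplier, then it has one satisfying the SCC and SOSC.
\end{lem}

\begin{proof}
Since $\Phi_I(X)=\tr(X)I$, condition (G1) gives a multiplier $J\succ0$. By \eqref{fooc} and \eqref{second}, we have $A_2(h)-\Phi_J(T_2(h))=\psi(h)I$ on $\Nu(u)$.
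\end{proof}

The values and gradients of a polynomial in $\R[x]_{2t-1}$ can be prescribed at any $t$ distinct points $u_1,\dots,u_t$. To see this, multiply $\prod_{i\ne j}\|x-u_i\|^2$ by affine functions. We refer to this fact as interpolation.

\begin{prop}\label{fixed}
Let $F$ be any symmetric polynomial matrix and let $d\ge2t-1$. Consider the $p\in\R[x]_d$ such that $F+pI\succeq0$ on $K$ and $F+pI$ has exactly $t$ contact points, not all good. They form a set of codimension greater than $t$.
\end{prop}

\begin{proof}
Let $\varphi(x)$ be the smallest eigenvalue of $F(x)$. Partition $K$ into strata on which $\varphi$ is Nash and both its multiplicity and $\rank G$ are constant. For $u$ in a stratum $M$, consider the affine space
\[
\mathcal A(u):=\{c\in\R^n:\ c^Th+d(\varphi|_M)_u(h)=0\ \ \forall h\in T_uM\}.
\]
Let $V$ be an orthonormal basis of the eigenspace of $F(u)$ for $\varphi(u)$. For either choice of $\mathcal D$, let $C_{\mathcal D}(u)$ be the set of $c\in\mathcal A(u)$ for which the map $h\mapsto V^TF^{(1)}(h)V+(c^Th)I$ lies in $\mathcal D$.

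{\bf Step 1.} The contact points are minimizers of $\varphi+p$ with value $0$. For strata $M_1,\dots,M_t$, let $\mathcal I$ be the set of $(p,u_1,\dots,u_t)$ such that the $u_j\in M_j$ are distinct and $(\varphi+p)|_{M_j}$ vanishes at $u_j$ together with its differential. For fixed points $u_j$, these are $\sum_j(1+\dim M_j)$ independent affine equations on $p$, by interpolation. So $\mathcal I$ is a Nash manifold of dimension $\dim\R[x]_d-t$. We discard two subsets of $\mathcal I$.

The first is the set where the Hessian of some $(\varphi+p)|_{M_j}$ at $u_j$ is singular. A kernel vector of this Hessian gives a tangent vector of $\mathcal I$ that is killed by the projection to $p$. By Sard's theorem, the projection of this set has codimension greater than $t$.

The second is the set where, for some $j$ and $\mathcal D$, the gradient $\nabla p(u_j)$ lies in $C_{\mathcal D}(u_j)$ but not in its interior relative to $\mathcal A(u_j)$. For fixed points $u_j$, the affine map $p\mapsto\nabla p(u_j)$ sends the fiber of $\mathcal I$ onto $\mathcal A(u_j)$. So this set has dimension less than $\dim\mathcal I$, and its projection also has codimension greater than $t$.

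{\bf Step 2.} Let $p$ lie outside these finitely many projections, and suppose $F+pI\succeq0$ on $K$ has exactly $t$ contact points. Let $u\in M$ be one of them, and let $A_1,A_2$ refer to $F+pI$. We show that $u$ is good.

Let $\psi$ be half the Hessian of $(\varphi+p)|_M$ at $u$. It is nonsingular at a minimizer, so it is positive definite on $T_uM$. For $h\in T_uM$, take a curve $x(\tau)=u+\tau h+\tau^2w+O(\tau^3)$ in $M$. Along it, $G$ and $(F+pI)-(\varphi+p)I$ have constant rank, and $\varphi+p=\tau^2\psi(h)+O(\tau^3)$. Transform them by the matrices of Lemma~\ref{schur} for $G$ and $F+pI$. The Schur complements of the leading blocks must vanish, so
\begin{align*}
(T_1+T_2)(x(\tau)-u)&=O(\tau^3),\\
(A_1+A_2)(x(\tau)-u)&=\tau^2\psi(h)I+O(\tau^3).
\end{align*}
Hence \eqref{second} holds for all $h\in T_uM$, and
\begin{equation}\label{tangent}
T_uM\subseteq\Nu(u).
\end{equation}

Suppose $A_1\in\mathcal D$. Then $\nabla p(u)$ is an interior point of $C_{\mathcal D}(u)$. So $A_1-lI\in\mathcal D$ for every sufficiently small linear form $l$ that vanishes on $T_uM$. By \eqref{tangent} we may take $l=\varepsilon\tr T_1$, which gives (G1). Every map in $\mathcal D$ vanishes on $\Nu(u)$, so all these forms $l$ vanish on $\Nu(u)$. Thus $\Nu(u)=T_uM$, which gives (G2).
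\end{proof}

We now pass from a fixed $y$ to the maximizer. Let $d\ge N$, and let $\mathcal V$ be either $\R[x]_d\cdot I_\ell$ or $\Sy^\ell\R[x]_d$. For $z=(y,P)\in\R^N\times\mathcal V$, put
\[
F_z:=F(\cdot,y)+P,\qquad \mathcal C:=\{z: F_z\succeq0\text{ on }K\}.
\]
Suppose $F_z$ has finitely many contact points, with coranks $s_1,\dots,s_t$. We set $\kappa(z):=t$ for the first choice of $\mathcal V$, and $\kappa(z):=\sum_j\sigma(s_j)$ for the second. The bound $\kappa\le N$ below is a form of Pataki's inequality \cite{Pat}.

\begin{prop}\label{transfer}
Let $\mathcal B_1,\dots,\mathcal B_N\subseteq\mathcal C$ be semialgebraic. Suppose that $\{P:(y,P)\in\mathcal B_j\}$ has codimension greater than $j$ in $\mathcal V$ for all $y$ and $j$. For generic $(b,P)$ such that
\[
\theta(b,P):=\sup\{b^Ty:(y,P)\in\mathcal C\}
\]
is finite, there is a unique maximizer $y$. For $z=(y,P)$, the set of contact points is finite, $1\le\kappa(z)\le N$, and $z\notin\mathcal B_{\kappa(z)}$. Moreover, there are finitely many $u_j\in K$ and $v_j\in\ker F_z(u_j)$ with
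\begin{equation}\label{atoms}
b_i=\sum_jv_j^TF_i(u_j)v_j\qquad(i=1,\dots,N).
\end{equation}
\end{prop}

\begin{proof}
For $z\in\mathcal C$, let $\Gamma(z)$ be the cone of linear functionals that attain their minimum over $\mathcal C$ at $z$. Since $I\in\mathcal V$, Lemma~\ref{sip} shows that $\Gamma(z)$ is generated by the functionals
\begin{equation}\label{gens}
(\dot y,\dot P)\mapsto v^T\Big(\dot P(u)-\sum_i\dot y_iF_i(u)\Big)v,\qquad u\in K,\ \ v\in\ker F_z(u).
\end{equation}
Partition $\mathcal C$ into strata $\mathcal M$, compatibly with the $\mathcal B_j$, such that $z\mapsto y$ has constant rank on each. For $z\in\mathcal M$ we have $\Gamma(z)\subseteq(T_z\mathcal M)^\perp$. Consider the pairs $(z,\lambda)$ such that $\lambda$ lies in $\Gamma(z)$ but not in its interior relative to $(T_z\mathcal M)^\perp$. They form a semialgebraic set of dimension less than $N+\dim\mathcal V$. Write $\lambda=(-b,\mu)$, and discard the image of this set under $(y,P,\lambda)\mapsto(b,P)$. Discarding another set of lower dimension, we may assume that $b\ne0$ and that $\theta$ is finite and differentiable near $(b,P)$.

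The function $\theta(\cdot,P)$ is the support function of a closed convex set. Since it is differentiable at $b$, there is exactly one maximizer $y$. Let $z=(y,P)$ and $\mu:=\nabla_P\theta(b,P)$. Moving from $z$ toward any $(y',P')\in\mathcal C$ shows that $\mu(P'-P)\ge b^T(y'-y)$. So $\lambda:=(-b,\mu)\in\Gamma(z)$. This gives \eqref{atoms}, and a contact point exists since $b\neq0$.

If also $(-b,\mu')\in\Gamma(z)$, then $\theta(b,P')\le\theta(b,P)+\mu'(P'-P)$ for all $P'$, so $\mu'=\mu$. But $\lambda$ is an interior point of $\Gamma(z)$ in $(T_z\mathcal M)^\perp$. Hence $\Gamma(z)$ spans $(T_z\mathcal M)^\perp$, and restriction to $\R^N$ is injective on this space. So the functionals \eqref{gens} span a space of dimension at most $N$. As $d\ge N$, any $N+1$ contact points would give $N+1$ independent functionals. Thus there are at most $N$ contact points, and the restrictions of \eqref{gens} to $\mathcal V$ span a space of dimension $\kappa(z)\le N$.

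By the constant rank theorem, $\{P':(y,P')\in\mathcal M\}$ is a manifold. Its tangent space at $P$ is $\{\dot P:(0,\dot P)\in T_z\mathcal M\}$, which is the common kernel of these restrictions. So its codimension in $\mathcal V$ is $\kappa(z)$. Therefore $\mathcal M\not\subseteq\mathcal B_{\kappa(z)}$, and $z\notin\mathcal B_{\kappa(z)}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm2}}\label{sec:pf2}

Let $\mathcal V=\R[x]_d\cdot I$. Let $\mathcal B_t$ be the set of $z\in\mathcal C$ for which $F_z$ has exactly $t$ contact points, not all good. Proposition~\ref{fixed}, applied to each $F(\cdot,y)$, verifies the hypothesis of Proposition~\ref{transfer}. So for generic $(b,p)$ with $\theta$ finite,
\begin{equation}\label{allgood}
\text{$y^*$ is unique, and $F(\cdot,y^*)$ has at most $N$ contact points, all good.}
\end{equation}

Theorem~\ref{thm1} and Lemma~\ref{good} give (a)$\Leftrightarrow$(b). Suppose these hold. Then $\theta_k=\theta$ for large $k$. By \eqref{atoms}, the functional $H\mapsto\sum_jv_j^TH(u_j)v_j$ is feasible for \eqref{mom} and has the value $\theta$. By weak duality it is a minimizer, so every minimizer $L$ satisfies $L(F(\cdot,y^*))=0$. Propositions~\ref{local} and \ref{glue} provide the hypothesis of Lemma~\ref{basic}(ii), and (c) follows. Clearly (c) implies (d). If $K$ has nonempty interior, then (d) implies (b) by Lemma~\ref{basic}(i). \qed

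\subsection{Proof of Theorem \ref{thm3}}

(i) Fix $F_1,\dots,F_N$. The set of $(b,F_0)$ for which $\theta$ is finite and \eqref{allgood} fails is semialgebraic. It meets each coset of $\R^N\times\R[x]_d\cdot I$ in a set of lower dimension. So \eqref{allgood} holds for generic $(b,F_0)$ with $\theta$ finite, and by Section~\ref{sec:pf2} it remains to prove (a).

Take $\mathcal V=\Sy^\ell\R[x]_d$, with $P$ in the role of $F_0$. For $j\le N$, let $\mathcal B_j$ be the set of $z\in\mathcal C$ such that $\kappa(z)=j$ and $F_z$ has corank at least two at a contact point that is not a vertex. Partition $K$ into strata $M$ on which $\rank G$ and $\nu:=\dim\Nu(u)$ are constant. The inclusion \eqref{tangent} used only that $\rank G$ is constant, so $\dim M\le\nu$.

At a contact point, $A_1$ vanishes on $\Nu(u)$ by Proposition~\ref{omega}(i). Thus a contact point of corank $s$ at a given $u$ confines $F_z(u)$ to a set of codimension $\sigma(s)$, and it imposes $\nu\sigma(s)$ further independent conditions on the first derivatives. By interpolation, the conditions at $t\le N$ distinct points are independent. Letting the points move in their strata, we find for fixed $y$ a set of $P$ of codimension at least
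\[
\sum_i\sigma(s_i)+\sum_i\nu_i\big(\sigma(s_i)-1\big).
\]
On $\mathcal B_j$ this exceeds $j$. By Proposition~\ref{transfer}, generically every contact point of $F(\cdot,y^*)$ either has corank $s=1$, or is a vertex with $\sigma(s)\le N$. In the second case $s<\omega(G)$ by assumption, since also $s\le\ell$. So $s<\omega(u)$ in both cases, and $A_1\in\Pos_s(u)=\CP_s(u)$. This is (a).

\medskip
(ii) {\bf Step 1.} We construct one instance. Let $s=\omega(G)$ be attained at the vertex $u=0$, and take $A\in\Pos_s(0)\setminus\CP_s(0)$. As $\CP_s(0)$ is closed, we may add to $A$ a small positive multiple of $\tr(T_1)I$. Since $\Nu(0)=\{0\}$, we then have $A(h)\succ0$ for all $h\ne0$ with $T_1(h)\succeq0$. Every limit of $x/\|x\|$ as $x\to0$ in $K$ is such an $h$. So there are $\varepsilon,R>0$ with
\[
A(x)\succeq2\varepsilon\|x\|I\ \text{ on $K$ near }0,\qquad A(x)+R\|x\|^2I\succ0\ \text{ on }K\setminus\{0\}.
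\]
Let $e:=N-\sigma(s)$. For $1\le j\le e$, let $g_j$ be $x_1^j$ minus its mean over $K$. Write $y=(X,y')\in\Sy^s\times\R^e$, and maximize $\tr X$ for
\[
F(x,y):=\diag\Big(A(x)+\|x\|^2\Big(R-\sum_{j=1}^ey'_jg_j(x)\Big)I_s-X,\ \ I_{\ell-s}\Big).
\]
The degree is at most $e+2\le d$, and $(-I,0)$ is strictly feasible. Feasibility at $x=0$ forces $X\preceq0$, while $y=0$ is feasible. So $\theta=0$, and all maximizers have $X=0$. They form a compact set, because no nonzero combination of the $g_j$ is nonpositive on $K\setminus\{0\}$.

{\bf Step 2.} Take any sequence of data converging to this instance; we omit the index. Fix a closed ball that contains the maximizers of the instance in its interior. By strict feasibility, the maximizers of the perturbed problems over this ball accumulate only at maximizers of the instance. So they eventually lie in its interior, and by convexity they are then all the maximizers of the perturbed problem. Pick maximizers $y$ and pass to a convergent subsequence. We show that eventually $0$ is a contact point of $F(\cdot,y)$ without a CP multiplier. By Theorem~\ref{thm1}(ii) and Lemma~\ref{basic}(i), this proves (ii) for a neighborhood of the instance.

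Let $S(x)$ be the Schur complement of the lower right block of size $\ell-s$ in $F(x,y)$. Near $0$, it converges in the $C^1$ norm to a matrix of the form $A(x)+O(\|x\|^2)$. So there is a fixed open neighborhood $U$ of $0$ in $K$ on which eventually $S(x)-S(0)\succeq\varepsilon\|x\|I$. As $S(0)\succeq0$, there is no contact point in $U\setminus\{0\}$.

By Lemma~\ref{sip}, there are $u_j\in K$ and $v_j\in\ker F(u_j,y)$ satisfying \eqref{atoms}. Then
\[
\sum_jv_j^TF(u_j,\bar y)v_j=b^T(y-\bar y)\qquad\forall\,\bar y\in\R^N .
\]
The choice $\bar y=(-I,0)$ shows that $\sum_j\|v_j\|^2$ is bounded. For $\bar y=0$ the right side tends to $0$, and the limit of $F_0$ is positive semidefinite on $K$ and positive definite on $K\setminus U$. Hence $\sum_{u_j\ne0}\|v_j\|^2\to0$. The equations \eqref{atoms} for the variables $X$ now show that the leading $s\times s$ block of $\sum_{u_j=0}v_jv_j^T$ tends to $I_s$.

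Thus $\ker F(0,y)$ eventually has dimension $s$, and it converges to $\R^s\times\{0\}$. In suitable orthonormal bases, the maps $A_1$ of $F(\cdot,y)$ at $0$ converge to $A$. Since $\CP_s(0)$ is closed, eventually $A_1\notin\CP_s(0)$. \qed

\subsection{Proof of Theorem \ref{thm4}}

Assume \eqref{allgood}. Write $F$ for $F(\cdot,y^*)$ and $Z$ for its set of contact points. The proof of Proposition~\ref{glue} applies without change to the polynomial $\xi^TF\xi$ on $K\times\{\|\xi\|=1\}$. Here $\widehat\Q$ is the Archimedean module of $\diag(G,\|\xi\|^2-1,1-\|\xi\|^2)$, the set $Z$ is replaced by its product with the sphere, and the ideals $\m_u$ and $I(Z)$ are extended to $\R[x,\xi]$. So it suffices to show, at a contact point $u=0$, that
\begin{equation}\label{goal}
f:=\xi^T(F-\delta\|x\|^2I)\xi\in\widehat\Q+\m^3\quad\text{for some }\delta>0 .
\end{equation}
By Proposition~\ref{omega}(i), conditions (G1) and (G2) hold with $\mathcal D=\Pos_s(0)$. Choose $\delta$ such that $\psi(h)\ge\delta\|h\|^2$ on $\Nu(0)$, and let $\tilde A:=A_1+A_2-\delta\|x\|^2I$.

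{\bf Step 1.} We construct a multiplier that depends on $\eta\in\R^s$. By (G1) and Proposition~\ref{omega}(ii), for each unit vector $\eta$ the equation $\langle\Lambda,T_1\rangle=\eta^TA_1\eta$ has a solution $\Lambda\succ0$. Its solutions form an affine space $\Lambda_0(\eta)+\ker T_1^*$, where $\Lambda_0$ is quadratic in $\eta$. A partition of unity gives a continuous even map $\Delta$ from the sphere to $\ker T_1^*$ with $\Lambda_0+\Delta\succ0$. Approximate $\Delta$ by an even polynomial map into $\ker T_1^*$, and homogenize. We get a matrix $\Lambda(\eta)$ of forms of some degree $2a+2$ that is positive definite on the sphere and satisfies
\begin{equation}\label{lam}
\langle\Lambda(\eta),T_1\rangle=\|\eta\|^{2a}\,\eta^TA_1\eta .
\end{equation}

By Theorem~\ref{sh}, we have $\Lambda-\varepsilon I=Q^TQ$ on the sphere for some $\varepsilon>0$ and some polynomial matrix $Q$. Split $Q$ into its even and odd parts, average over $\pm\eta$, and homogenize. After multiplying $\Lambda$ by a power of $\|\eta\|^2$, which only increases $a$, we find that $\Lambda-\varepsilon\|\eta\|^{2a+2}I$ is a sum of matrix squares. Let $[\eta]$ be the vector of monomials of degree $a+1$. The form $\|\eta\|^{2a+2}$ has a positive definite Gram matrix in $[\eta]$. Hence there is $J\succ0$ with
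\[
\langle\Lambda(\eta),X\rangle=[\eta]^T\Phi_J(X)[\eta]\qquad\forall\,X\in\Sy^r .
\]

By \eqref{lam}, the difference $\|\eta\|^{2a}\eta^T\tilde A\eta-\langle\Lambda(\eta),T_1+T_2\rangle$ is a quadratic form in $x$. By \eqref{second} and \eqref{lam}, its value at $h\in\Nu(0)$ is $(\psi(h)-\delta\|h\|^2)\|\eta\|^{2a+2}$. So it equals a sum of squares plus $[\eta]^TR(x)[\eta]$, with $R$ as in Lemma~\ref{absorb}. That lemma shows that, for any polynomial vector $\eta$ in $(x,\xi)$,
\begin{equation}\label{eta}
\|\eta\|^{2a}\,\eta^T\tilde A\eta\in\widehat\Q+\m^3 .
\end{equation}

{\bf Step 2.} Work modulo $\m^3$ and $\|\xi\|^2-1$. With $Y$ as in \eqref{split}, write $Y^{-1}\xi=(\zeta,\eta)$ and $\beta:=\|\zeta\|^2+\|\eta\|^2$. Then $f\equiv\zeta^TD\zeta+\eta^T\tilde A\eta$. Since $Y(0)$ is orthogonal, $\beta\equiv1\bmod\m$. Also $\beta^a-\|\eta\|^{2a}=g\|\zeta\|^2$ for a polynomial $g$. Therefore
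\[
\beta^af\equiv\zeta^T\big(\beta^aD+g\,(\eta^T\tilde A\eta)\,I\big)\zeta+\|\eta\|^{2a}\,\eta^T\tilde A\eta .
\]
The matrix in the first term is congruent to $D(0)$ modulo $\m$, so that term is a sum of squares by \eqref{root}. The second term is covered by \eqref{eta}. Finally, $\beta^a$ is invertible, and its inverse is a sum of squares by \eqref{root}. This proves \eqref{goal}. \qed

\section{Conclusions}\label{sec:con}

For every Archimedean matrix constraint, the existence of an exact certificate is generically equivalent to a first order condition, namely the existence of CP multipliers. Under Robinson's condition, the single number $\omega(G)$ determines the sizes $\ell$ and $N$ for which the matrix Moment-SOS hierarchy has generic finite convergence. For the remaining sizes it fails on an open set of data, while the hierarchy with the extra variables $\xi$ still converges finitely for generic data.

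Two quantitative questions remain. Our proofs give no bound on the relaxation order. They also use perturbations of degree at least $2N-1$, and we do not claim that this degree is the smallest possible when $N>1$.

\end{document}
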